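\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\re}{\mathbb{R}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title[Optimal Number of Integrals for Chen--Fliess Series]
{The Optimal Number of Shared Integrals for Computing Chen--Fliess Series of Systems with $n$ States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The iterated integrals in a Chen--Fliess series depend only on the input, so one set of them can be shared by a whole class of systems. This paper determines asymptotically how many shared integrals are needed to compute outputs to within $\eps$. The class consists of the analytic control-affine systems with $n$ states and $m\geq1$ bounded inputs whose generating series obey a fixed growth bound, on a time interval where this bound guarantees convergence. As $\eps\to0$, the minimum number is
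\[
\exp\Big((C_{n,m}+o(1))\big(\ln(1/\eps)\big)^{n/(2n+1)}\Big).
\]
The constant is given in closed form in terms of $\zeta(n+1)$ and the lengths of the first $n$ Lyndon words. By comparison, truncation in the word basis or the Lyndon word basis uses a power of $1/\eps$ integrals. The optimal rate is attained by a time-invariant bilinear system followed by a polynomial output map, and the lower bound applies to arbitrary continuous functionals of the input. Only integrals are counted, not the arithmetic in the output map.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A Chen--Fliess series separates the input of a system from the system itself \cite{Fliess}. Once the iterated integrals of an input are known, the response of any analytic system to it can be found locally by arithmetic alone. This is useful when the system is unknown, as in identification, or when many systems receive the same input. Gray, Raza, Berlin and Duffaut Espinosa measure the cost of this representation by the number of integrals, and they lower it by passing to Lyndon words \cite{GRBD}. Their count is still exponential in the word length, so an error of $\eps$ costs a power of $1/\eps$ integrals. The goal of this paper is to find out how many integrals are really necessary.

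The answer depends on the state dimension. Consider the analytic control-affine systems with $n$ states and $m\geq1$ bounded inputs. Fix a growth bound for their generating series and a time interval on which it guarantees convergence. Let $N_n(\eps)$ be the least number of continuous functionals of the input, the same for all these systems, from which each output can be recovered to within $\eps$. It will be shown that, as $\eps\to0$,
\begin{equation}\label{eq:main}
\ln N_n(\eps)\sim
\left(\frac{m\,\zeta(n+1)\,(n+1)^{n+1}(2n+1)^n}{n^{2n-1}\,\abs{l_1}\abs{l_2}\cdots\abs{l_n}}\right)^{\frac1{2n+1}}
\left(\ln\frac1\eps\right)^{\frac n{2n+1}},
\end{equation}
where $l_1,\ldots,l_n$ are the $n$ shortest Lyndon words over $m+1$ letters. The rate is attained by iterated integrals, each of which costs a single integration. It is essential here that the functionals are shared, since one known system can be simulated with $n$ integrations.

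The closest literature falls into three groups. The first removes exact algebraic relations among iterated integrals \cite{BJA,GRBD,SDLPR,Sussmann} or speeds up their evaluation \cite{SS}. The second allows an error. It includes high order schemes for control systems \cite{GK}, model reduction for signatures \cite{BR}, and the work of Ferrucci, Perr\'ee and Lyons on the storage cost of signature representations having a prescribed accuracy \cite{FPL}. The third concerns the growth of algebras generated by generic vector fields. Its subexponential nature was found by Kirillov, Kontsevich and Molev on the line \cite{KKM}, and higher dimensions were studied by Petrogradsky \cite{Petrogradsky}. The multi-indices of \cite{LOT} exploit the same economy. The present problem differs from these in three ways:
\begin{enumerate}
\item[i)] The minimum is taken over all continuous functionals, not over the parameters of a given scheme.
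\item[ii)] Counting independent Lie brackets is not enough. One must also find how strongly a single bounded input can excite many of them at once.
\item[iii)] The drift cannot be reversed, so commutators of paths are not available.
\end{enumerate}

The main idea is to match the time resolution of the integrals to their degree. Let $a_j$ be the dimension of the space spanned by the degree $j$ parts of the generating series in the class. Attach about $N/a_j$ further time integrations to each integral of degree $j$. The errors at the different degrees then multiply, which gives
\[
\ln\frac1\eps\approx\sum_{j:\,a_j<N}\ln\frac N{a_j}.
\]
The estimate behind this uses a change of base point of the kind found in \cite{Hairer,Lyons}. For the converse, a sphere of inputs is constructed whose antipodal points are distinguished by some system. The Borsuk--Ulam theorem is then applied as in \cite{DHM}. The inputs are built along a tree of Lie brackets. The sharp constant comes from choosing this tree at random, in the manner of a successive refinement code \cite{EC}.

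The presentation proceeds as follows. Section~\ref{sec:prelim} fixes the notation and states the problem. Section~\ref{sec:algebra} develops the algebra of systems with $n$ states. Efficient sets of integrals are constructed in Section~\ref{sec:upper}, and a general lower bound is given in Section~\ref{sec:lower}. Section~\ref{sec:optimal} combines them to prove \eqref{eq:main}, along with analogues for exact truncations and for series having no bound on their state dimension. Conclusions follow, and two technical lemmas are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}

Let $X=\{x_0,\ldots,x_m\}$ with $m\geq1$, and put $d=m+1$. The coefficient of a word $\eta\in X^\ast$ in a series $c$ is $(c,\eta)$, and this pairing is extended linearly. The component of degree $k$ of a series $c$ is $c_k$. The norm $\norm p$ of a polynomial $p\in\re\langle X\rangle$ is the sum of the absolute values of its coefficients.

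A {\em Lie monomial} is an iterated bracket of letters. One of degree $r$ has integer coefficients and norm at most $2^r$. The Lyndon words, ordered first by length and then lexicographically, are $l_1=x_0,l_2,l_3,\ldots$. Their standard bracketings $[l_i]$ form a basis of the free Lie algebra \cite{Reutenauer}.

\subsection{Chen--Fliess series}

Fix $R,T,M>0$ such that
\[
\theta:=M\lambda<1,\qquad\text{where }\lambda:=(1+mR)T.
\]
The symbol $C$ denotes positive constants depending only on $m,n,R,T,M$. Let $\cU_t$ be the set of measurable inputs $u:[0,t]\to[-R,R]^m$, and put $u_0=1$. Define
\[
E_\emptyset[u]=1,\qquad E_{x_i\eta}[u](t)=\int_0^tu_i(s)E_\eta[u](s)\,ds.
\]
The {\em Chen series} $P[u]=\sum_\eta\eta\,E_\eta[u]$ satisfies $\dot P=X_uP$ with $X_u=\sum_ix_iu_i$. The {\em Chen--Fliess series} generated by $c$ is $F_c[u]=(c,P[u])$. The series $P[u](t,s)=P[u](t)P[u](s)^{-1}$ satisfies
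\begin{equation}\label{eq:decay}
\norm{P[u]_k(t,s)}\leq\frac{((1+mR)\abs{t-s})^k}{k!}.
\end{equation}

When inputs are concatenated, $P[u]$ stands for the value at the final time. If $uu'$ denotes $u'$ followed by $u$, then Chen's identity reads $P[uu']=P[u]P[u']$. Stretching time by a factor $\tau$ preserves the bound $R$ and multiplies $P[u]_k$ by $\tau^k$.

\subsection{Systems with $n$ states}

An analytic system
\begin{equation}\label{eq:system}
\dot z=\sum_{a=0}^mg_a(z)u_a,\qquad z(0)=0\in\re^n,\qquad y=h(z)
\end{equation}
has the generating series $(c,\eta)=L_\eta h(0)$, where $L_{x_{i_k}\cdots x_{i_1}}=L_{g_{i_1}}\cdots L_{g_{i_k}}$ is a product of Lie derivatives \cite{Fliess}. If $p$ is a Lie polynomial, then $L_p$ is the Lie derivative along a vector field $g_p$, and $g_{[p,p']}=-[g_p,g_{p'}]$. Suppose the components of the $g_a$ are bounded by $G$, and $h$ is bounded by $H$, on the complex unit polydisc. Cauchy's estimate on $\abs\eta$ nested polydiscs then gives
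\begin{equation}\label{eq:cauchy}
\abs{(c,\eta)}\leq H(\mathrm enG)^{\abs\eta}\abs\eta!.
\end{equation}

Let $\cC_\infty$ be the set of all series satisfying
\[
\abs{(c,\eta)}\leq M^{\abs\eta}\abs\eta!,\qquad\forall\eta\in X^\ast.
\]
Let $\cC_n\subset\cC_\infty$ consist of those generated by a system \eqref{eq:system}. By \eqref{eq:decay}, the degree $k$ part of $F_c[u](t)$ is at most $\theta^k$ in modulus for $t\leq T$. Each class is invariant under $c\mapsto\sum_k\tau^kc_k$ for $\abs\tau\leq1$, since this only rescales the vector fields.

For finite $n$, let $I$ be the set of polynomials $p$ such that $L_p=0$ for all analytic vector fields in dimension $n$. For $n=\infty$, let $I=0$. In either case $I$ is a graded two-sided ideal. Put
\[
\cA=\re\langle X\rangle/I=\bigoplus_{k\geq0}\cA_k,\qquad a_k=\dim\cA_k,\qquad D_k=a_1+\cdots+a_k.
\]
Note that $a_1=d$ and $D_k\geq k$. The quotient norm on $\cA$ is submultiplicative. Every $c\in\cC_n$ vanishes on $I$, so
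\begin{equation}\label{eq:pairing}
\abs{(c,p)}\leq M^kk!\,\norm p,\qquad p\in\cA_k.
\end{equation}
Let $V_k$ be the space of homogeneous polynomials of degree $k$ that annihilate $I$. It has dimension $a_k$. For finite $n$, it is spanned by the components $c_k$ of the generating series of the systems \eqref{eq:system}.

\subsection{Counting integrals}

\begin{definition}
An {\em encoder} of dimension $N$ is a map $Z:\cU_T\to\re^N$ that is continuous in the $L_1$ norm. For $1\leq n\leq\infty$, let $N_n(\eps)$ be the least dimension of an encoder such that for every $c\in\cC_n$ there is a function $\phi_c:\re^N\to\re$ with
\[
\abs{F_c[u](T)-\phi_c(Z[u])}\leq\eps,\qquad\forall u\in\cU_T.
\]
\end{definition}

Nothing is assumed about $\phi_c$. Throughout, $\Lambda:=\ln(1/\eps)$.

\begin{example}
The system $\dot z=M(1+z)^2\sum_au_a$, $y=1+z$ has $(c,\eta)=M^{\abs\eta}\abs\eta!$. When $u_1=\cdots=u_m=R$, truncation at degree $k$ leaves the error $\theta^{k+1}/(1-\theta)$ at time $T$. There are about $d^k/k$ Lyndon words of length $k$. Hence, computing all Lyndon word integrals up to the required length takes $\eps^{-\ln d/\ln(1/\theta)+o(1)}$ integrals for every $n$.
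\end{example}

\subsection{Weighted monomial asymptotics}

For finite $n$, define
\[
\alpha=\frac n{n+1},\qquad A=\frac{mn}{\abs{l_1}\cdots\abs{l_n}},\qquad
\kappa=\frac{n+1}n\big(nA\,\zeta(n+1)\big)^{\frac1{n+1}}.
\]
For $\beta\in\mathbb N^n$, put $\langle\beta\rangle=\sum_i\beta_i\abs{l_i}$. Counting lattice points in a simplex gives
\begin{equation}\label{eq:lattice}
mn\,\#\{\beta:\langle\beta\rangle\leq x\}\sim Ax^n/n!,\qquad x\to\infty.
\end{equation}
The first part of the next lemma is a weak form of a classical partition estimate \cite{Meinardus}.

\begin{lemma}\label{le:monomials}
Let $y_1,y_2,\ldots$ be commuting variables with positive integer weights $\omega_i$ such that $\#\{i:\omega_i\leq x\}\sim Ax^n/n!$.
\begin{enumerate}
\item[i)] There are at most $\exp((\kappa+o(1))k^\alpha)$ monomials of weight at most $k$.
\item[ii)] There are random monomials $Y_k$, for real $k\geq0$ and with $Y_0=1$, such that for $k'<k$ the monomial $Y_k$ is distributed as $Y_{k'}$ times an independent random monomial.
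\item[iii)] For these $Y_k$ there are sets $\cT_k$ with $\Pr(Y_k\in\cT_k)\to1$ as $k\to\infty$. Uniformly for $y\in\cT_k$, the weight of $y$ is $k+o(k)$, every variable in $y$ has weight $o(k)$, and $\Pr(Y_k=y)=\exp(-(\kappa+o(1))k^\alpha)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\tau>0$, give the variables independent geometric exponents with ratios $\mathrm e^{-\tau\omega_i}$. A monomial of weight $\omega$ then has probability $\mathrm e^{-\tau\omega-\Xi}$, where
\[
\Xi=\sum_{j\geq1}\frac1j\sum_i\mathrm e^{-j\tau\omega_i}.
\]
The mean and variance of the weight are $\sum_{j,i}\omega_i\mathrm e^{-j\tau\omega_i}$ and $\sum_{j,i}j\omega_i^2\mathrm e^{-j\tau\omega_i}$.

For $s=0,1,2$, partial summation shows that $\tau^{n+s}\sum_i\omega_i^s\mathrm e^{-\tau\omega_i}$ is bounded on $\tau>0$. As $\tau\to0$, it tends to $A$, $nA$ and $n(n+1)A$, respectively. By dominated convergence, $\Xi\sim A\zeta(n+1)\tau^{-n}$, the mean is asymptotic to $nA\zeta(n+1)\tau^{-n-1}$, and the variance is $O(\tau^{-n-2})$.

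Define $Y_k$ by taking $\tau=(nA\zeta(n+1)/k)^{1/(n+1)}$. Then $\tau k+\Xi\sim\kappa k^\alpha$. Each monomial of weight at most $k$ has probability at least $\mathrm e^{-\tau k-\Xi}$, which proves i). The mean is $k+o(k)$, and the variance is $o(k^2)$. A variable of weight above $k^{3/4}$ occurs with probability at most $\mathrm e^{-\tau k^{3/4}/2}\sum_i\mathrm e^{-\tau\omega_i/2}=o(1)$. So iii) follows from Chebyshev's inequality.

Finally, the generating functions of two geometric laws with ratios $q>q'$ have the quotient
\[
\frac{1-q}{1-q'}\cdot\frac{1-q's}{1-qs}.
\]
Its Taylor coefficients are nonnegative and sum to one. Applying this to each exponent proves ii).
\end{proof}

\section{The Algebra of Systems with $n$ States}\label{sec:algebra}

In this section, the growth of $\cA$ is bounded from above. Then a large family of Lie monomials is constructed which is independent in $\cA$ and has a tree structure. Except in Definition~\ref{de:tree}, $n$ is finite.

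Call a system {\em nondegenerate} if the vector fields $f_i:=g_{[l_i]}$, $1\leq i\leq n$, are independent at $0$. Such systems exist. Indeed, the $[l_i]$ with $i>n$ span an ideal of the free Lie algebra, and one can take invariant vector fields on the group of the $n$-dimensional quotient. Since $g_0(0)\neq0$, one can also arrange that $g_0=\partial_1$.

\subsection{An upper bound on the growth}

The argument uses privileged coordinates \cite{Bellaiche,Hermes}. The one property needed is derived in the proof.

\begin{theorem}\label{th:growth}
As $k\to\infty$, $\ln a_k\leq(\kappa+o(1))k^\alpha$.
\end{theorem}

\begin{proof}
Nondegeneracy is a nonempty Zariski open condition on finitely many Taylor coefficients, so the nondegenerate systems already span $V_k$. Generating series do not depend on coordinates. Write such a system in the coordinates
\[
z\mapsto\mathrm e^{z_1f_1}\circ\cdots\circ\mathrm e^{z_nf_n}(0).
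\]
Then $g_0=\partial_1$, and $\partial^\beta h(0)=L_{f_n}^{\beta_n}\cdots L_{f_1}^{\beta_1}h(0)$ for every function $h$.

From each $[l_i]$ with $i>n$, subtract a combination of $[l_1],\ldots,[l_n]$ so that its vector field vanishes at $0$. This does not raise its degree. Apply the Poincar\'e--Birkhoff--Witt theorem to the new basis, with the modified elements acting last. It follows that for every polynomial $p$ of degree at most $k$, the functional $h\mapsto L_ph(0)$ is a combination of the $\partial^\beta h(0)$ with $\langle\beta\rangle\leq k$. Taking $h=z_i$ gives
\[
\partial^\beta g_a^i(0)=L_{f_n}^{\beta_n}\cdots L_{f_1}^{\beta_1}L_{g_a}z_i(0)=0
\quad\text{if }\langle\beta\rangle+1<\abs{l_i}.
\]

Give each remaining $\partial^\beta g_a^i(0)$, $a\geq1$, the weight $\langle\beta\rangle+1-\abs{l_i}\geq0$. Give $\partial^\beta h(0)$ the weight $\langle\beta\rangle$. If $z_i$ is assigned degree $\abs{l_i}$, then $z^\beta\partial_i$ changes degrees by the weight of its coefficient minus one, and $g_0$ changes them by $-1$. Therefore, for $\abs\eta=k$, the coefficient $(c,\eta)$ is a fixed combination of monomials of weight $k$. Each has one factor from $h$ and at most $k$ factors from the $g_a$.

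The number of such monomials bounds $a_k$. The factor from $h$ and the finitely many variables of weight zero contribute a polynomial in $k$ to this number. The other factors are counted by \eqref{eq:lattice} and Lemma~\ref{le:monomials}.
\end{proof}

\subsection{Algebraically independent brackets}

Now set $g_0=\partial_1$, and regard all the $\partial^\beta g_a^i(0)$, $a\geq1$, as independent variables of {\em order} $\abs\beta$. For a Lie polynomial $p$, let $\pi(p)$ be the first component of $g_p(0)$. It is a polynomial in variables of order less than $\deg p$, and it is zero if $p\in I$.

Let $p_1,\ldots,p_q$ be Lie monomials of degree at most $\rho$, and let $p=\ad_{p_1}\cdots\ad_{p_q}\ad_{x_0}^\rho x_a$ with $a\geq1$. Then
\begin{equation}\label{eq:top}
g_p(0)=\pm\mathrm D^q(\partial_1^\rho g_a)(0)\big[g_{p_1}(0),\ldots,g_{p_q}(0)\big]+\cdots,
\end{equation}
where the omitted terms involve only variables of order less than $\rho+q$. Indeed, each of them places fewer than $q$ derivatives on $\partial_1^\rho g_a$ and at most $q$ on any $g_{p_j}$.

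\begin{lemma}\label{le:independent}
There are Lie monomials $y_1,y_2,\ldots$ and integers $\omega_i\geq\deg y_i$ such that the $\pi(y_i)$ are algebraically independent and $\#\{i:\omega_i\leq x\}\sim Ax^n/n!$.
\end{lemma}

\begin{proof}
Put $\rho=\max\{\abs{l_n},2n^2+2n\}$. Let $\mathbb K$ be the field generated over $\re$ by the variables of order less than $\rho$. The vectors $f_1(0),\ldots,f_n(0)$ form a basis of $\mathbb K^n$ because nondegenerate systems with $g_0=\partial_1$ exist. Consider
\[
p_{a,\beta}=\ad_{[l_1]}^{\beta_1}\cdots\ad_{[l_n]}^{\beta_n}\ad_{x_0}^\rho x_a,\qquad1\leq a\leq m.
\]
By \eqref{eq:top}, the components of the $g_{p_{a,\beta}}(0)$ with $\abs\beta=q$ are independent $\mathbb K$-linear forms in the variables of order $\rho+q$, plus terms of lower order. By induction on $q$, all these components are algebraically independent over $\mathbb K$.

It remains to express them through first components. The values and first derivatives at $0$ of the fields $\partial_1^{2j}g_1$, $0\leq j<n^2+n$, form a square matrix whose entries are distinct variables in $\mathbb K$. Hence, for each $i$, some $\mathbb K$-linear combination $f$ of these fields has $f(0)=0$ and $\mathrm df^1(0)=\mathrm dz_i$. Then $[f,g]^1(0)=-g^i(0)$ for every vector field $g$. So each component of $g_{p_{a,\beta}}(0)$ is a $\mathbb K$-linear combination of the $\pi([\ad_{x_0}^{2j}x_1,p_{a,\beta}])$. These brackets have degree at most $\langle\beta\rangle+2\rho+1$.

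Let $\omega_1\leq\omega_2\leq\cdots$ list the numbers $\langle\beta\rangle+2\rho+1$, with $mn$ entries for each $\beta$. It has been shown that the images under $\pi$ of the Lie monomials of degree at most $\omega_i$ have transcendence degree at least $i$. The $y_i$ can therefore be chosen one at a time. The count follows from \eqref{eq:lattice}.
\end{proof}

\subsection{Bracket trees}

\begin{definition}\label{de:tree}
A {\em bracket tree} of type $(r;b_1,\ldots,b_S)$ is a rooted tree with its leaves at height $0$ and its root at height $S$. Each vertex at height $j\geq1$ has $b_j$ children, and each edge is labeled by a Lie monomial of degree $r$. If $w_1,\ldots,w_S$ are the labels on the path from a leaf $\nu$ up to the root, put
\[
p_\nu=\ad_{w_S}\cdots\ad_{w_1}\ad_{x_0}^rx_1.
\]
The {\em rank} of the tree is the dimension of the span of the $p_\nu$ in $\cA$.
\end{definition}

Branching near the root will turn out to be the most expensive. The next theorem gives trees of nearly maximal rank in which most of the branching occurs as low as the growth of $\cA$ permits.

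\begin{theorem}\label{th:tree}
Fix $S\geq1$ and $0<\gamma<1$. Put
\[
H_j=(1-\gamma)^2\kappa(jr)^\alpha,\qquad b_j=\lceil\mathrm e^{H_j-H_{j-1}}\rceil.
\]
For all large $r$, there is a bracket tree of type $(r;b_1,\ldots,b_S)$ with rank at least $\mathrm e^{H_S}/2$.
\end{theorem}

\begin{proof}
First treat the $y_i$ of Lemma~\ref{le:independent} as commuting variables with weights $\omega_i$. Put $r'=(1-\gamma)r$. Label the edges independently by random monomials. An edge between heights $j-1$ and $j$ receives a copy of the factor that takes $Y_{(j-1)r'}$ to $Y_{jr'}$ in Lemma~\ref{le:monomials}. The product $Y^j(\nu)$ of the lowest $j$ labels above a leaf $\nu$ is then distributed as $Y_{jr'}$.

Call $\nu$ {\em good} if $Y^j(\nu)\in\cT_{jr'}$ for $1\leq j\leq S$ and no other leaf has the same $Y^S$. The first condition holds with probability $1-o(1)$. Suppose the paths from $\nu$ and $\nu'$ meet at height $j$. Then $Y^S(\nu')=Y^S(\nu)$ exactly when $Y^j(\nu')=Y^j(\nu)$, and $Y^j(\nu')$ is independent of the labels above $\nu$. There are at most $b_1\cdots b_j\leq2^S\mathrm e^{H_j}$ such leaves $\nu'$. The probability that the first condition holds and the second fails is therefore at most
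\[
\sum_{j=1}^S2^S\exp\big(H_j-(\kappa+o(1))(jr')^\alpha\big)=o(1).
\]
Fix a labeling for which at least half of the leaves are good.

Next convert the labels to Lie monomials. A label $y_{i_1}\cdots y_{i_q}$ above a good leaf has weight $r'+o(r)$, and each of its factors has weight $o(r)$. Replace it by
\[
w=\ad_{y_{i_1}}\cdots\ad_{y_{i_q}}\ad_{x_0}^\rho x_1,
\]
with $\rho$ chosen so that $\deg w=r$. For large $r$, $\rho\geq\gamma r/2\geq\deg y_{i_j}$ for all $j$. The remaining edges receive arbitrary Lie monomials of degree $r$.

Write $s_j=\partial_1^jg_1^1(0)$. View each polynomial as a polynomial in the $s_j$ with $j\geq\gamma r/2$, with coefficients in the other variables. Order its monomials lexicographically, giving priority to larger $j$. By \eqref{eq:top}, the leading term of $\pi(w)$ is
\[
\pm\pi(y_{i_1})\cdots\pi(y_{i_q})\,s_{\rho+q}.
\]
Again by \eqref{eq:top}, the coefficient of $s_{r+S}$ in $\pi(p_\nu)$ is $\pm\pi(w_1)\cdots\pi(w_S)$. For a good leaf, the leading coefficient of this product is, up to sign, the monomial $Y^S(\nu)$ evaluated at the $\pi(y_i)$.

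These monomials are distinct, so by Lemma~\ref{le:independent} the leading coefficients are linearly independent over $\re$. Hence the products are linearly independent, and so are the $p_\nu$ of the good leaves in $\cA$. There are at least $\mathrm e^{H_S}/2$ of them.
\end{proof}

\section{Efficient Sets of Integrals}\label{sec:upper}

In this section, $1\leq n\leq\infty$, and all Chen series are read modulo $I$. Fix integers $B\geq1$ and $q_1\geq\cdots\geq q_B\geq1$. Define
\begin{equation}\label{eq:E}
\cE=\frac1{q_1\cdots q_B}\sum_{k>B}\frac{k!\,\theta^k}{(k-B-1)!}
=\frac{(B+1)!\,\theta^{B+1}}{(1-\theta)^{B+2}\,q_1\cdots q_B}.
\end{equation}
Two constructions are given. In the first, every integral starts at time zero, as in \cite{GRBD}. The second restarts its integrals and has an explicit output map.

\subsection{Integrals from the initial time}

Choose a basis of each $V_j$, and put $Q_j=(B+1)q_j$. Let $Z[u](t)$ be the vector of all
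\begin{equation}\label{eq:Z}
F_{x_0^ip}[u](t),\qquad p\text{ in the basis of }V_j,\quad1\leq j\leq B,\quad0\leq i\leq Q_j.
\end{equation}
Since $I$ is an ideal, the left shift $x_a^{-1}$, defined by $(x_a^{-1}p,\eta)=(p,x_a\eta)$, maps $V_j$ into $V_{j-1}$. The equations
\[
\frac d{dt}F_p=\sum_{a=0}^mu_aF_{x_a^{-1}p},\qquad\frac d{dt}F_{x_0^ip}=F_{x_0^{i-1}p}\quad(i\geq1)
\]
show that $Z$ is the state of a time-invariant bilinear system. Each component is obtained from earlier ones by one integration.

The proof of the error bound uses generalized Jackson kernels \cite{DL}. The required estimate is proved in Appendix~\ref{app:kernel}.

\begin{lemma}\label{le:kernel}
For integers $B,q\geq1$, there is a nonnegative trigonometric polynomial $\Phi$ of degree at most $(B+1)q$ such that $\int_{-\pi}^\pi\Phi=1$ and
\[
\int_{-\pi}^\pi\Phi(\psi)\abs\psi^k\,d\psi\leq(\pi^2/q)^k,\qquad1\leq k\leq B.
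\]
\end{lemma}

\begin{theorem}\label{th:moments}
For every $c\in\cC_n$, there is a polynomial $\phi_c$ such that
\[
\abs{F_c[u](t)-\phi_c(Z[u](t))}\leq3(50B)^B\cE,\qquad\forall u\in\cU_T,\;t\in[0,T].
\]
\end{theorem}

\begin{proof}
The main task is to show that
\begin{equation}\label{eq:fiber}
Z[u](t)=Z[u'](t)\quad\Longrightarrow\quad\abs{F_c[u](t)-F_c[u'](t)}\leq2(50B)^B\cE.
\end{equation}
Assume the hypothesis, with $t>0$. On $[0,t]$, put
\[
\Delta=P[u]-P[u'],\qquad G=\Delta\,P[u']^{-1}.
\]
For $j\leq B$, the hypothesis and the formula for repeated integration say that $\Delta_j(t)=0$ and that $\Delta_j$ is orthogonal on $[0,t]$ to the polynomials of degree less than $Q_j$. In particular, $G_j(0)=G_j(t)=0$ for $j\leq B$. Also,
\begin{equation}\label{eq:Gdot}
\dot G=X_u(1+G)-(1+G)X_{u'}.
\end{equation}

\smallskip\noindent
{\em Step 1: Passage to the circle.} In this step and the next, degrees above $B$ are discarded. Substitute $s=t(1-\cos\varphi)/2$ for $0\leq\varphi\leq\pi$. Extend $\Delta$ and $G$ to odd $2\pi$-periodic functions $\Delta^0$ and $G^0$ of $\varphi$. Extend $P[u']$ to an even $2\pi$-periodic function $W$. All three are continuous, and $\Delta^0=G^0W$. The function $\sin k\varphi/\sin\varphi$ is a polynomial of degree $k-1$ in $s$. Hence $\Delta_j^0$ has no Fourier modes of order at most $Q_j$.

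Let $\Phi_i$ be given by Lemma~\ref{le:kernel} with $q=q_i$, and put $h_i=\pi^2\lambda/q_i$. Then $h_1\leq\cdots\leq h_B$. For $1\leq i\leq B$, define
\[
\Delta^i=\Phi_i\ast\Delta^{i-1},\qquad G^i=\Delta^iW^{-1}.
\]
Convolutions commute and $\Phi_j\ast\Delta_j^0=0$, so
\begin{equation}\label{eq:vanish}
G_j^i=0,\qquad j\leq i.
\end{equation}
Moreover,
\begin{equation}\label{eq:recenter}
G^i(\varphi)=\int_{-\pi}^\pi\Phi_i(\psi)\,G^{i-1}(\varphi-\psi)\,W(\varphi-\psi)W(\varphi)^{-1}\,d\psi.
\end{equation}

\smallskip\noindent
{\em Step 2: Induction on the degree.} Put $\mu_0=1$ and $\mu_j=\max_{i\geq0}\sup_\varphi\norm{G_j^i(\varphi)}$ for $1\leq j\leq B$. By \eqref{eq:decay}, the degree $k$ part of $W(\varphi-\psi)W(\varphi)^{-1}$ has norm at most $(\lambda\abs\psi)^k$. Thus, \eqref{eq:vanish} and \eqref{eq:recenter} give
\[
\norm{G_j^i-\Phi_i\ast G_j^{i-1}}\leq\sum_{k=i}^{j-1}\mu_kh_i^{j-k}\leq\sum_{k=1}^{j-1}\mu_kh_k^{j-k}=:e_j.
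\]
It follows that, for every $i$,
\begin{equation}\label{eq:smooth}
\norm{G_j^i-\Phi_i\ast\cdots\ast\Phi_1\ast G_j^0}\leq Be_j.
\end{equation}

By \eqref{eq:Gdot}, $G_j^0$ has Lipschitz constant at most $\lambda\mu_{j-1}$. Convolution with $\Phi_i$ preserves this bound and changes the function by at most $h_i\mu_{j-1}$. Taking $i=j$ in \eqref{eq:smooth}, where $G_j^j=0$, therefore gives $\norm{G_j^0}\leq Bh_j\mu_{j-1}+Be_j$. A second use of \eqref{eq:smooth} yields
\[
\mu_j\leq Bh_j\mu_{j-1}+2B\sum_{k=1}^{j-1}\mu_kh_{k+1}\cdots h_j.
\]
By induction, $\mu_j\leq(5B)^jh_1\cdots h_j$. Since $5\pi^2<50$,
\begin{equation}\label{eq:GB}
\sup_{[0,t]}\norm{G_B}\leq\frac{(50B\lambda)^B}{q_1\cdots q_B}.
\end{equation}

\smallskip\noindent
{\em Step 3: The higher degrees.} Put $\Gamma=1+G_1+\cdots+G_B$ and $\Omega=X_uG_B-G_BX_{u'}$. By \eqref{eq:Gdot}, $\dot\Gamma=X_u\Gamma-\Gamma X_{u'}-\Omega$. Also $\Gamma(0)=\Gamma(t)=1$. Differentiating $P[u](t,s)\Gamma(s)P[u'](s)$ in $s$ and integrating gives
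\[
\Delta(t)=\int_0^tP[u](t,s)\,\Omega(s)\,P[u'](s)\,ds.
\]
Here $\Omega$ is homogeneous of degree $B+1$. By \eqref{eq:decay}, \eqref{eq:GB} and the binomial theorem,
\[
\norm{\Delta_k(t)}\leq\frac{2(50B)^B\lambda^k}{q_1\cdots q_B\,(k-B-1)!},\qquad k>B.
\]
Now \eqref{eq:fiber} follows from \eqref{eq:pairing} and \eqref{eq:E}.

\smallskip\noindent
{\em Step 4: The output map.} The set $[0,T]\times\cU_T$ is compact when $\cU_T$ carries the weak$^\ast$ topology. Each $E_\eta$ is continuous on it, by induction and the Arzel\`a--Ascoli theorem. So is $F_c$, by uniform convergence. The vector $Z$ determines $t$ because $x_0\in V_1$.

By \eqref{eq:fiber} and compactness, each point in the range of $Z$ has a neighborhood on whose preimage $F_c$ is within $\frac52(50B)^B\cE$ of a constant. A partition of unity combines these constants into a continuous function of $Z$ with the same error. The Weierstrass theorem then provides $\phi_c$.
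\end{proof}

\subsection{Restarted integrals}

Suppose now that $q_j$ divides $q_{j-1}$ for each $j\geq2$. The {\em $j$-th partition} divides $[0,T]$ into $q_j$ equal intervals. On each of them, record the component $P_j\in\cA_j$ of the Chen series of that interval. This encoder has dimension $\sum_ja_jq_j$. Define $\widehat P\in\cA$ as follows:
\begin{enumerate}
\item[1.] On each interval of the first partition, set $\widehat P=1+P_1$.
\item[2.] For $j=2,\ldots,B$ and each interval of the $j$-th partition, multiply the $\widehat P$ of its subintervals as in Chen's identity. Replace the component of degree $j$ by the recorded one.
\item[3.] Multiply the $\widehat P$ of the intervals of the last partition.
\end{enumerate}

\begin{theorem}\label{th:restart}
For all $c\in\cC_n$ and $u\in\cU_T$, $\abs{F_c[u](T)-(c,\widehat P)}\leq\cE$.
\end{theorem}

\begin{proof}
Put $h_j=\lambda/q_j$. Say that a power series in $\tau$ majorizes a series $p$ if its $k$-th coefficient is at least $\norm{p_k}$ for all $k$. On an interval of the $j$-th partition, both $P$ and $\widehat P$ are majorized by $\mathrm e^{h_j\tau}$. The claim is that their difference is majorized by
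\[
(h_1\cdots h_j)\,h_j\,\tau^{j+1}\mathrm e^{h_j\tau}.
\]
This is clear for $j=1$. Given the claim for $j-1$, telescoping over the $h_j/h_{j-1}$ subintervals majorizes the error of the product by $h_1\cdots h_j\tau^j\mathrm e^{h_j\tau}$. The replacement removes the term of degree $j$. The claim follows because $x\mathrm e^x$ dominates $\mathrm e^x-1$ coefficientwise.

The error of the final product is thus majorized by $(\lambda\tau)^{B+1}\mathrm e^{\lambda\tau}/(q_1\cdots q_B)$. Apply \eqref{eq:pairing} and \eqref{eq:E}.
\end{proof}

\section{A Lower Bound for Arbitrary Encoders}\label{sec:lower}

In this section, again with $1\leq n\leq\infty$, a bracket tree is converted into a family of inputs that no small encoder can resolve. Write $p\equiv_kp'$ if two series agree modulo $I$ in all degrees up to $k$.

The starting point is a quantitative accessibility lemma, proved in Appendix~\ref{app:access}. Its constant need not be sharp, since it is applied only in degrees that are a small fraction of the final degree.

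\begin{lemma}\label{le:access}
There is a constant $C$ with the following property. For $r\geq2$ and $0<\delta\leq D_r^{-Cr}$, there is an $L_1$-continuous map $w\mapsto\bar u_r(w)\in\cU_1$, defined on the homogeneous Lie polynomials of degree $r$ and norm at most $2^r$, such that
\[
P[\bar u_r(w)]\equiv_rP[\bar u_r(0)]+\delta w.
\]
\end{lemma}

In the next lemma, a solution of the Prouhet--Tarry--Escott problem \cite[Chapter~21]{HW} takes the place of running the drift backward.

\begin{lemma}\label{le:family}
Consider a bracket tree of type $(r;b_1,\ldots,b_S)$ with $r\geq16$. Put $k_j=(j+1)r+1$, $k=k_S$, and $\delta=D_{r+1}^{-C(r+1)}$ with $C$ as in Lemma~\ref{le:access}. There is an $L_1$-continuous family $u(v)\in\cU_T$, with one parameter $v_\nu\in[-1,1]$ for each leaf, such that
\[
P[u(v)]-P[u(-v)]\equiv_k\sigma\sum_\nu v_\nu p_\nu,\qquad
\sigma=2T^k\delta^{S+1}\prod_{j=1}^S(3r^3b_j)^{-k_j}.
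\]
\end{lemma}

\begin{proof}
Put $K=r^3$. As $E$ ranges over the subsets of $\{1,\ldots,K\}$, the vector $(\sum_{i\in E}i^q)_{0\leq q\leq r}$ takes at most $(2K)^{(r+1)^2}<2^K$ values. Two subsets therefore have the same vector. Their difference gives $e_1,\ldots,e_K\in\{-1,0,1\}$, with $e_{i_0}=1$ for some $i_0$, such that
\begin{equation}\label{eq:PTE}
(x-1)^{r+1}\quad\text{divides}\quad\sum_{i=1}^Ke_ix^{i-1}.
\end{equation}

For each vertex at height $j$, a family $u(v)\in\cU_1$ will be constructed, with parameters indexed by the leaves below the vertex. It will have two properties:
\begin{enumerate}
\item[a)] $P[u(v)]\equiv_rP[u(0)]$.
\item[b)] $P[u(v)]-P[u(-v)]\equiv_{k_j}\sigma_jp(v)$, where $p(v)=\sum_\nu v_\nu p_\nu$ is formed in the subtree below the vertex.
\end{enumerate}
At a leaf, take $u(v)=\bar u_{r+1}(v\ad_{x_0}^rx_1)$. Both properties hold with $\sigma_0=2\delta$.

Suppose $u(v)$ has been constructed at a vertex of height $j-1$, and let $w$ label the edge above it. Set $w^{(i)}=w$ for $i=i_0$ and $w^{(i)}=0$ otherwise. Form the concatenation
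\[
\tilde u(v)=\prod_{i=1}^K\Big(\bar u_r(w^{(i)})\;u(e_iv)\;\bar u_r(-w^{(i)})\Big).
\]
Write $\bar P=P[\bar u_r(0)]$ and $W=\bar P\,P[u(0)]\,\bar P$. The terms $\delta w$ and $-\delta w$ cancel in degree $r$. So by a), each of the $K$ factors has Chen series $\equiv_rW$.

Let $\Delta=P[u(v)]-P[u(-v)]$. Modulo $I$, it has no terms of degree below $k_{j-1}=k_j-r$. Changing $v$ to $-v$ in one factor at a time gives
\[
P[\tilde u(v)]-P[\tilde u(-v)]\equiv_{k_j}
\sum_{i=1}^Ke_iW^{i-1}(\bar P\Delta\bar P)W^{K-i}+\delta\sigma_{j-1}[w,p(v)].
\]
Let $\operatorname{Ad}_W$ denote conjugation by $W$. The sum over $i$ equals
\[
\Big(\sum_ie_i\operatorname{Ad}_W^{i-1}\Big)(\bar P\Delta\bar P)\;W^{K-1}.
\]
The operator $\operatorname{Ad}_W-1$ raises the lowest degree by at least one. By \eqref{eq:PTE}, the sum is therefore $\equiv_{k_j}0$.

For a vertex at height $j$, concatenate the inputs $\tilde u$ of its $b_j$ children. Their differences begin in degree $k_j$, so they simply add in that degree. Compress time by the factor $3Kb_j$ to return to $\cU_1$. Then a) holds, and b) holds with $\sigma_j=\delta\sigma_{j-1}(3Kb_j)^{-k_j}$. Finally, stretch the family at the root to duration $T$.
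\end{proof}

\begin{theorem}\label{th:lower}
Suppose there is a bracket tree of type $(r;b_1,\ldots,b_S)$ and rank $J$, with $r\geq16$. If $\Lambda\geq2$ and $N_n(\eps)<J/2$, then
\begin{equation}\label{eq:lower}
\Lambda\leq\sum_{j=1}^S\big((j+1)r+1\big)\ln b_j+CSr\ln D_{r+1}+CS^2r\ln(r\Lambda).
\end{equation}
\end{theorem}

\begin{proof}
Let $k$, $\sigma$ and $u(v)$ be as in Lemma~\ref{le:family}. Select $J$ leaves whose $p_\nu$ are independent in $\cA_k$, and set the other parameters to zero. Note that $J\leq d^k$.

The first step is to make this independence quantitative. For finite $n$, call $c$ a {\em test series} if it is generated by a system whose data are polynomials of degree at most $k$ with coefficients in $\{0,\ldots,k\}$. If $p\in\cA_k$ is nonzero, then $L_ph(0)$ is a nonzero polynomial in the Taylor coefficients of order at most $k$. It has degree at most $k$ in each of them. So $(c,p)\neq0$ for some test series.

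Test series have integer coefficients. By \eqref{eq:cauchy} with $G=H=(k+1)^{n+1}$, those in degree $k$ are at most $k^{Ck}$ in modulus. Rescaling the vector fields and the output shows that $k^{-Ck}c_k$ is the degree $k$ component of a member of $\cC_n$. For $n=\infty$, the words of length $k$ serve as test series and have the same properties.

Hence there are test series $c^1,\ldots,c^J$ for which the integer matrix $((c^i,p_\nu))$ is nonsingular. Its determinant is at least one in modulus, and its operator norm is at most $k^{Ck}$. So at least $J/2$ of its singular values are at least $k^{-Ck}$. Consequently, there is a subspace $V\subset\re^J$ of dimension at least $J/2$ such that
\begin{equation}\label{eq:visible}
\sup_{c\in\cC_n}\Big|\Big(c,\sum_\nu v_\nu p_\nu\Big)\Big|\geq k^{-Ck}
\end{equation}
for every Euclidean unit vector $v\in V$.

Now let $Z$ be an encoder of dimension $N_n(\eps)<\dim V$ with accuracy $\eps$. The Borsuk--Ulam theorem gives a unit vector $v\in V$ with $Z[u(v)]=Z[u(-v)]$. Put $\Delta=P[u(v)]-P[u(-v)]$. For every $c\in\cC_n$, the invariance of the class under rescaling gives
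\[
\Big|\sum_{j\geq0}\tau^j(c,\Delta_j)\Big|\leq2\eps,\qquad-1\leq\tau\leq1.
\]

Since $\abs{(c,\Delta_j)}\leq2\theta^j$, the coefficients of degree above $C\Lambda$ have total modulus at most $\eps$. The remaining polynomial is bounded by $3\eps$ on $[-1,1]$. Markov's inequality says that differentiating a polynomial of degree $q$ multiplies its maximum modulus on $[-1,1]$ by at most $q^2$. Applying it $k$ times yields $\abs{(c,\Delta_k)}\leq3\eps(C\Lambda)^{2k}$. With Lemma~\ref{le:family} and \eqref{eq:visible}, this gives
\[
\sigma k^{-Ck}\leq3\eps(C\Lambda)^{2k}.
\]
Taking logarithms and inserting the value of $\sigma$ proves \eqref{eq:lower}.
\end{proof}

\section{The Optimal Number of Integrals}\label{sec:optimal}

\subsection{Systems with $n$ states}

The main theorem can now be proved.

\begin{theorem}\label{th:main}
Let $m,n\geq1$ be finite, and let $R,T,M>0$ satisfy $M(1+mR)T<1$. Then \eqref{eq:main} holds as $\eps\to0$. This rate is attained by the integrals \eqref{eq:Z} with polynomial output maps, simultaneously for all $t\in[0,T]$. It is also attained by the explicit scheme of Theorem~\ref{th:restart}.
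\end{theorem}

\begin{proof}
Define $k_\ast$ by
\begin{equation}\label{eq:kstar}
\Lambda=\frac\alpha{1+\alpha}\,\kappa k_\ast^{1+\alpha}.
\end{equation}
Then
\[
(\kappa k_\ast^\alpha)^{2n+1}=\kappa^{n+1}\Big(\frac{2n+1}n\Big)^n\Lambda^n.
\]
Substituting the value of $\kappa$ shows that \eqref{eq:main} is the statement $\ln N_n(\eps)\sim\kappa k_\ast^\alpha$. Fix $0<\gamma<1$.

The upper bound is proved first. Take $B=\lceil(1+\gamma)k_\ast\rceil$, and let $q_j$ be the least power of two not below $\exp(\kappa(B^\alpha-j^\alpha))$. Then
\[
\ln(q_1\cdots q_B)\sim\frac\alpha{1+\alpha}\kappa B^{1+\alpha}\sim(1+\gamma)^{1+\alpha}\Lambda.
\]
The other factors in the error bounds of Theorems~\ref{th:moments} and \ref{th:restart} are $\exp(O(B\ln B))=\exp(o(\Lambda))$. So both errors are below $\eps$ when $\eps$ is small. By Theorem~\ref{th:growth}, $\ln a_j\leq\kappa j^\alpha+o(B^\alpha)$ uniformly for $j\leq B$. The number of integrals in either scheme is therefore at most
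\[
\sum_{j=1}^Ba_j\big((B+1)q_j+1\big)\leq\exp\big((\kappa+o(1))B^\alpha\big).
\]
Letting $\gamma\to0$ gives the upper bound.

For the lower bound, fix $S$, put $r=\lfloor(1-\gamma)k_\ast/S\rfloor$, and take the tree of Theorem~\ref{th:tree}. Observe that
\[
\sum_{j=1}^S(j+1)\big(j^\alpha-(j-1)^\alpha\big)\leq\int_0^S(x+2)\alpha x^{\alpha-1}\,dx
=\frac\alpha{1+\alpha}S^{1+\alpha}+2S^\alpha.
\]
The first term on the right of \eqref{eq:lower} is at most $\kappa r^{1+\alpha}$ times this quantity, plus $o(\Lambda)$. By Theorem~\ref{th:growth}, the second term is at most $CSr^{1+\alpha}$. The third is $o(\Lambda)$. In view of \eqref{eq:kstar}, the whole right side is at most
\[
(1-\gamma)\big(1+CS^{-\alpha}+o(1)\big)\Lambda,
\]
where $C$ does not depend on $S$.

Choose $S$ so that $(1-\gamma)(1+CS^{-\alpha})<1$. Then \eqref{eq:lower} fails for all small $\eps$. Theorem~\ref{th:lower} forces $N_n(\eps)\geq\mathrm e^{H_S}/4$, and so
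\[
\ln N_n(\eps)\geq\big((1-\gamma)^3-o(1)\big)\kappa k_\ast^\alpha.
\]
Letting $\gamma\to0$ completes the proof.
\end{proof}

\begin{example}
For scalar systems, $\zeta(2)=\pi^2/6$ gives
\[
\ln N_1(\eps)\sim\big(2\pi^2m\ln(1/\eps)\big)^{1/3}.
\]
The reactor simulated in \cite{GRBD} has $n=2$ and $m=1$. For this class,
\[
\ln N_2(\eps)\sim\Big(\frac{675\,\zeta(3)}8\Big)^{1/5}\big(\ln(1/\eps)\big)^{2/5},
\]
and the constant is about $2.52$. These are limits as $\eps\to0$. At a given accuracy, the bounds to use are those of Theorems~\ref{th:moments} and \ref{th:restart}.
\end{example}

\subsection{Exact truncations}

The counts in \cite{GRBD} concern the exact evaluation of a truncated series, and they are exponential in the degree. The corresponding result for systems with $n$ states is as follows.

\begin{corollary}
For finite $n$, the least dimension of an encoder that determines $\sum_{j\leq k}F_{c_j}[u](T)$ exactly for all $c\in\cC_n$ is $\exp((\kappa+o(1))k^{n/(n+1)})$ as $k\to\infty$.
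\end{corollary}

\begin{proof}
The $D_k$ integrals $F_p$, with $p$ in bases of $V_1,\ldots,V_k$, suffice. Theorem~\ref{th:growth} then gives the upper bound.

Conversely, rescaling $c$ shows that such an encoder determines $P[u](T)$ modulo $I$ in every degree up to $k$. Apply Theorem~\ref{th:tree} and Lemma~\ref{le:family} with $r=\lfloor(k-1)/(S+1)\rfloor$. Restrict $v$ to a maximal set of leaves with independent $p_\nu$. The encoder must separate $u(v)$ from $u(-v)$ for every unit vector $v$. By the Borsuk--Ulam theorem, its dimension is at least $\mathrm e^{H_S}/2$. Let $k\to\infty$, and then let $S\to\infty$ and $\gamma\to0$.
\end{proof}

\subsection{Series with no bound on the state dimension}

When $n=\infty$, the words of length $j$ form a basis of $V_j$. The integrals \eqref{eq:Z} are then the word integrals $E_{x_0^i\eta}$. Their index set is closed under taking suffixes, so each costs one integral in the sense of \cite{GRBD}.

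\begin{theorem}
If $M(1+mR)T<1$, then as $\eps\to0$,
\[
\ln N_\infty(\eps)\sim\sqrt{2\ln(m+1)\,\ln(1/\eps)}.
\]
This rate is attained by word integrals $E_{x_0^i\eta}$ with polynomial output maps.
\end{theorem}

\begin{proof}
Put $k_\ast=\sqrt{2\Lambda/\ln d}$, and fix $0<\gamma<1$. Theorem~\ref{th:moments} with $B=\lceil(1+\gamma)k_\ast\rceil$ and $q_j=d^{B-j}$ uses $O(B^2d^B)$ integrals. Its error bound is $d^{-B^2/2}\exp(O(B\ln B))$, which is below $\eps$ when $\eps$ is small.

For the lower bound, let $r=\lfloor(1-\gamma)k_\ast/S\rfloor$, and let $b\sim d^r/r$ be the number of Lyndon words of length $r$. Take every $b_j=b$, and label the edges below each vertex by the bracketings of these words. No label contains the word $x_0^r$. Hence the part of $p_\nu$ beginning with $x_0^rx_1$ is $(-1)^Sx_0^rx_1w_1\cdots w_S$, and the tree has rank $b^S$.

The right side of \eqref{eq:lower} is now at most $(1-\gamma)(1+C/S+o(1))\Lambda$. For large fixed $S$ and small $\eps$, Theorem~\ref{th:lower} gives $N_\infty(\eps)\geq b^S/2$. Thus, $\ln N_\infty(\eps)\geq(1-\gamma-o(1))k_\ast\ln d$. Let $\gamma\to0$.
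\end{proof}

\section{Conclusions}

The number of shared integrals needed to compute the Chen--Fliess series of analytic systems with $n$ states was determined up to a factor $1+o(1)$ in its logarithm, for bounded inputs and within the interval of guaranteed convergence. It grows more slowly than every power of $1/\eps$ and faster than every power of $\ln(1/\eps)$. The saving has two sources: the identities of vector fields in dimension $n$, and the use of many time integrations at low degrees and few at high degrees. No continuous encoding of the input improves on the resulting rate. The arithmetic cost and numerical conditioning of the output maps were not addressed. In particular, Theorem~\ref{th:moments} gives no bound on the degree of $\phi_c$.

\appendix

\section{Proof of Lemma~\ref{le:kernel}}\label{app:kernel}

Put $f(\psi)=\sin(q\psi/2)/(q\sin(\psi/2))$. Let $\Phi$ be $f^{2B+2}$, normalized to have integral one. It is a trigonometric polynomial of degree $(B+1)(q-1)$. One has $f\geq2/\pi$ for $\abs\psi\leq\pi/q$, and $\abs f\leq\pi/(q\abs\psi)$ for $\abs\psi\leq\pi$. With $b=\pi^2/(2q)$, this gives
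\[
\Phi(\psi)\leq\frac q{2\pi}\Big(\frac b{\abs\psi}\Big)^{2B+2},\qquad\abs\psi\leq\pi.
\]
For $1\leq k\leq B$, splitting the integral at $\abs\psi=b$ yields
\[
\int_{-\pi}^\pi\Phi(\psi)\abs\psi^k\,d\psi\leq b^k+\frac\pi2\cdot\frac{b^k}{2B+1-k}\leq2b^k\leq(2b)^k.
\]

\section{Proof of Lemma~\ref{le:access}}\label{app:access}

Work in $\re\langle X\rangle$ with degrees above $r$ discarded, and use the inner product for which the words are orthonormal. Its norm and $\norm\cdot$ agree up to a factor $C^r$. Let $\mathcal L$ be the space of Lie polynomials in which $x_0$ has coefficient zero. It is invariant under conjugation by Chen series. Let $V$ be the orthogonal complement of $I\cap\mathcal L$ in $\mathcal L$, and let $\Pi$ be the orthogonal projection onto $V$. Then $\dim V\leq D_r$.

For an input $u$, put
\[
e_i(s)=\Pi\big(P[u](s)^{-1}x_iP[u](s)\big),\qquad1\leq i\leq m.
\]
For $s\leq1$, these vectors are bounded by $C$ and are $C$-Lipschitz in $s$. The plan is to construct an input whose controllability Gramian is not too small.

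\smallskip\noindent
{\em Step 1: One direction.} Let $0<\tau\leq1$, and let $f\in V$ be a unit vector. The claim is that any input of duration at most one can be continued for a time at most $\tau$, with values bounded by $R/2$, so that at the final time $s$
\begin{equation}\label{eq:direction}
\abs{\langle f,e_i(s)\rangle}\geq\mu:=\Big(\frac\tau{Cr^3}\Big)^r\quad\text{for some }i.
\end{equation}

Let $P$ be the Chen series of the given input, and define $\ell(p)=\langle f,P^{-1}pP\rangle$ on $\mathcal L$. Then $\ell(PfP^{-1})=1$ and $\norm{PfP^{-1}}\leq C^r$. By the Dynkin--Specht--Wever theorem \cite{Reutenauer}, a homogeneous Lie polynomial $p$ of degree $j$ equals $j^{-1}\sum_\eta(p,\eta)\eta^{\flat}$, where $\eta^{\flat}$ is the left-normed bracketing of $\eta$. Therefore, $\abs\ell\geq C^{-r}$ on some left-normed bracket in $\mathcal L$. After exchanging its first two letters if necessary, it begins with a letter $x_i$ with $i\geq1$.

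Expand the other letters in the basis $x_0,x_0+Rx_1/2,\ldots,x_0+Rx_m/2$. This gives
\[
\big|\ell\big([\cdots[[x_i,X_1],X_2],\ldots,X_j]\big)\big|\geq C^{-r}
\]
for some $j<r$ and some members $X_1,\ldots,X_j$ of that basis. The quantity inside the modulus is the coefficient of $t_1\cdots t_j$ in the polynomial
\[
\ell(W^{-1}x_iW),\qquad W=\mathrm e^{t_1X_1}\cdots\mathrm e^{t_jX_j},
\]
whose degree is at most $r$. By Markov's inequality in each variable, this coefficient is at most $(2r^3/\tau)^j$ times the maximum modulus of the polynomial on $[0,\tau/r]^j$. Each such $W$ is the Chen series of an allowed continuation. This proves \eqref{eq:direction}.

\smallskip\noindent
{\em Step 2: All directions.} A volume growth argument is used, similar to the one for barycentric spanners in \cite{AK}. Let $\tau=1/Q$, where $Q$ is an integer to be chosen. Start with the empty input and the zero operator $G$ on $V$. As long as $G$ has a unit eigenvector $f$ with eigenvalue below $\mu^2$, apply Step~1 and add $e_i(s)e_i(s)^{\mathsf T}$ to $G$.

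Each addition multiplies $\det(\mu^2+G)$ by
\[
1+\big\langle e_i(s),(\mu^2+G)^{-1}e_i(s)\big\rangle\geq\frac32.
\]
If $Q$ additions were made, it would follow that
\[
(3/2)^Q\leq(1+CQ\mu^{-2})^{D_r}.
\]
The logarithm of the right side is at most $CrD_r\ln(Qr)$. Since $r\leq D_r$, the inequality is false for $Q=C_1D_r^3$ with $C_1$ a large enough integer constant. So the process stops before time one, with $G\geq\mu^2$.

Extend the input by zero to obtain $\bar u\in\cU_1$, bounded by $R/2$. For every unit $f\in V$, some $\abs{\langle f,e_i(s)\rangle}$ is at least $\mu/\sqrt Q$. By the Lipschitz bound, the Gramian satisfies
\[
\mathcal G:=\sum_{i=1}^m\int_0^1e_i(s)e_i(s)^{\mathsf T}\,ds\geq\frac1C\Big(\frac\mu{\sqrt Q}\Big)^3\geq D_r^{-Cr}.
\]

\smallskip\noindent
{\em Step 3: Inversion.} For $p\in V$, define
\[
u_i^p(s)=\bar u_i(s)+\langle\mathcal G^{-1}p,e_i(s)\rangle,\qquad
\Theta(p)=\Pi\log\big(P[\bar u]^{-1}P[u^p]\big).
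\]
The logarithm belongs to $\mathcal L$ because the two inputs have the same duration. Clearly $\Theta(0)=0$, and the variation of constants formula shows that $\mathrm D\Theta(0)$ is the identity.

The linear map $p\mapsto u^p-\bar u$ has norm at most $D_r^{Cr}$ into $L_\infty$. On inputs bounded by $R$, the first two derivatives of the truncated logarithm with respect to the input are at most $C^r$. Hence, on a ball of radius $D_r^{-Cr}$, the input $u^p$ belongs to $\cU_1$ and the second derivative of $\Theta$ is at most $D_r^{Cr}$. By the contraction principle, $\Theta$ has a continuous right inverse $\Theta^{-1}$, with $\Theta^{-1}(0)=0$, on a ball of radius $D_r^{-Cr}$ for a larger $C$.

Enlarge $C$ once more so that $\Pi(\delta w)$ lies in this ball whenever $\norm w\leq2^r$ and $\delta\leq D_r^{-Cr}$. Set $\bar u_r(w)=u^p$ with $p=\Theta^{-1}(\Pi(\delta w))$. The logarithm above is then congruent to $\delta w$ modulo $I$, so that
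\[
P[\bar u_r(w)]\equiv_rP[\bar u]\,\mathrm e^{\delta w}\equiv_rP[\bar u_r(0)]+\delta w.
\]

\begin{thebibliography}{99}

\bibitem{AK} B.~Awerbuch and R.~Kleinberg, Online linear optimization and adaptive routing, {\em J. Comput. System Sci.}, 74 (2008) 97--114.

\bibitem{BR} C.~Bayer and M.~Redmann, Dimension reduction for path signatures, arXiv:2412.14723.

\bibitem{Bellaiche} A.~Bella\"iche, The tangent space in sub-Riemannian geometry, in {\em Sub-Riemannian Geometry}, Birkh\"auser, Basel, 1996, pp.~1--78.

\bibitem{BJA} A.~Bourdon, B.~Jourdain, and H.~Andr\`es, Linear independence properties of the signature components of time-augmented stochastic processes, arXiv:2601.10545.

\bibitem{DHM} R.~A.~DeVore, R.~Howard, and C.~Micchelli, Optimal nonlinear approximation, {\em Manuscripta Math.}, 63 (1989) 469--478.

\bibitem{DL} R.~A.~DeVore and G.~G.~Lorentz, {\em Constructive Approximation}, Springer, Berlin, 1993.

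\bibitem{EC} W.~H.~R.~Equitz and T.~M.~Cover, Successive refinement of information, {\em IEEE Trans. Inform. Theory}, 37 (1991) 269--275.

\bibitem{FPL} E.~Ferrucci, O.~Perr\'ee, and T.~Lyons, Concise $(\eps,r)$-representations of a path, arXiv:2607.26281.

\bibitem{Fliess} M.~Fliess, Fonctionnelles causales non lin\'eaires et ind\'etermin\'ees non commutatives, {\em Bull. Soc. Math. France}, 109 (1981) 3--40.

\bibitem{GRBD} W.~S.~Gray, F.~Raza, L.~Berlin, and L.~A.~Duffaut Espinosa, Lyndon word transduction to improve the efficiency of computing Chen--Fliess series, arXiv:2509.19908.

\bibitem{GK} L.~Gr\"une and P.~E.~Kloeden, Higher order numerical schemes for affinely controlled nonlinear systems, {\em Numer. Math.}, 89 (2001) 669--690.

\bibitem{Hairer} M.~Hairer, A theory of regularity structures, {\em Invent. Math.}, 198 (2014) 269--504.

\bibitem{HW} G.~H.~Hardy and E.~M.~Wright, {\em An Introduction to the Theory of Numbers}, 5th ed., Oxford University Press, 1979.

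\bibitem{Hermes} H.~Hermes, Nilpotent and high-order approximations of vector field systems, {\em SIAM Rev.}, 33 (1991) 238--264.

\bibitem{KKM} A.~A.~Kirillov, M.~L.~Kontsevich, and A.~I.~Molev, Algebras of intermediate growth, {\em Selecta Math. Soviet.}, 9 (1990) 137--153.

\bibitem{LOT} P.~Linares, F.~Otto, and M.~Tempelmayr, The structure group for quasi-linear equations via universal enveloping algebras, {\em Comm. Amer. Math. Soc.}, 3 (2023) 1--64.

\bibitem{Lyons} T.~J.~Lyons, Differential equations driven by rough signals, {\em Rev. Mat. Iberoamericana}, 14 (1998) 215--310.

\bibitem{Meinardus} G.~Meinardus, Asymptotische Aussagen \"uber Partitionen, {\em Math. Z.}, 59 (1954) 388--398.

\bibitem{Petrogradsky} V.~M.~Petrogradsky, On some types of intermediate growth in Lie algebras, {\em Russian Math. Surveys}, 48 (1993), no.~5.

\bibitem{Reutenauer} C.~Reutenauer, {\em Free Lie Algebras}, Oxford University Press, 1993.

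\bibitem{SDLPR} C.~Salvi, J.~Diehl, T.~Lyons, R.~Preiss, and J.~Reizenstein, A structure theorem for streamed information, arXiv:2212.00134.

\bibitem{SS} D.~Shmelev and C.~Salvi, Matrix factorisation techniques for path signatures, arXiv:2612.06256.

\bibitem{Sussmann} H.~J.~Sussmann, A product expansion for the Chen series, in {\em Theory and Applications of Nonlinear Control Systems}, North-Holland, Amsterdam, 1986, pp.~323--335.

\end{thebibliography}

\end{document}
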